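# Stability and anisotropic relaxation in a mean-field game model for inhomogeneous flocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field games describe collective motion as the outcome of individually optimal decisions. The flocking game of Grover, Bakshi and Theodorou was analyzed at the linear level, with one velocity variable and no positions. We restore positions and localized alignment, in any dimension $d$. We prove that a spatially uniform steady state on $\mathbb R^d$ is nonlinearly stable whenever a single number $\omega$, computed from the homogeneous game, is positive. That is, every small, smooth, localized perturbation launches a locally unique equilibrium that returns to the steady state. If $\omega<0$, the linearized equations carry undamped waves. The theorem includes flocks in $d\ge2$, whose heading is a neutral mode. We also find the asymptotic profile of the density perturbation. In a flock with $\omega>0$ it spreads over a distance $\sqrt t$ along the heading and a distance $t$ across it, and it decays at the rate $t^{-(d-1/2)}$. The profile obeys an equation in which the sound waves of empirical flocking theory are replaced by purely decaying modes.

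> A flock is extended in space, and each member responds mainly to its neighbors. A model of flocking should therefore explain why a local disturbance does not destroy the common heading, and what becomes of that disturbance. In empirical models it travels through the flock as a sound wave. We consider self-propelled agents that anticipate the future and minimize their own costs. We show that a test which ignores positions is enough to guarantee that their flock recovers from small localized disturbances. In two or more dimensions the recovery is faster than diffusion, and at leading order no wave is emitted.

## I. INTRODUCTION

Most continuum models of flocking are *uncontrolled*: self-propulsion, alignment and noise are prescribed, and the distribution of agents solves an initial value problem [1,2]. In two or more dimensions an ordered state breaks rotational symmetry. The resulting neutral mode couples to the density and produces the sound waves of Toner and Tu [3]. Nonlinear stability of uniform states of such kinetic models is still being studied [4].

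In a mean-field game (MFG) [5,6], each agent instead minimizes a cost that depends on the population. A forward Fokker–Planck (FP) equation is then coupled to a backward Hamilton–Jacobi–Bellman (HJB) equation, and solutions describe Nash equilibria. Stability becomes a boundary value problem in time: given a perturbed initial density, one seeks a solution that returns to the steady state. Alignment costs do not satisfy the monotonicity condition of Ref. 5.

For globally coupled oscillators, stability was studied by Yin, Mehta, Meyn and Shanbhag [7], and nonlinear results were obtained later [8,9]. Nourian, Caines and Malhamé [10] began the linear analysis of a Cucker–Smale game. Grover, Bakshi and Theodorou [11] added self-propulsion and found phase transitions in the one-dimensional homogeneous game. They named higher dimensions and spatial inhomogeneity as the next problems. The closest later work is by Grover and Huo [12], on a related kinetic game on a circle. They give spectral conditions for linear stability, check them numerically, and find that a spatial mode can destabilize the flock. Ambrose, Griffin-Pickering and Mészáros [13] prove local well-posedness for general kinetic games.

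We treat both problems of Ref. 11, for the nonlinear equations. Theorem III.1 shows that positivity of the homogeneous index $\omega$ implies stability under small localized perturbations, for every radial alignment kernel with finite second moment. It also gives the asymptotic density profile with explicit coefficients. Lemma III.2 shows that $\omega=0$ is the exact threshold for undamped linear waves. To our knowledge, this is the first nonlinear stability theorem for a spatially extended game with broken rotational symmetry.

The proof has three parts. First, transport drops out of the Lasry–Lions identity [5], which leaves the quadratic form of the homogeneous game. This resembles the fact that a skew perturbation cannot increase the asymptotic variance of a diffusion [14]. Second, the neutral mode speeds up relaxation across the flock, which is what closes our argument when $d=2$. Third, the leading quadratic terms do not force the neutral modes. We borrow the two-sided Cole–Hopf transformation [15], the use of moment equations to control hydrodynamic variables [16], and norms taken one Fourier mode at a time [17,18].

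## II. HOMOGENEOUS FORMULATION

We recall the game of Ref. 11, now with velocity $p\in\mathbb R^d$. An agent with control $u$ obeys

$$dp=(-\nabla U(p)+u)\,dt+\sigma\,d\mathcal B_t,\qquad U(p)=\alpha\Big(\frac{|p|^4}{4}-\frac{|p|^2}{2}\Big),$$

where $\mathcal B$ is a Brownian motion. It minimizes the long time average of $\beta|p-\bar p|^2+|u|^2/(2\sigma^2)$, where $\bar p$ is the mean velocity of the population. Here $\alpha,\sigma>0$ and $\beta=1/(r\sigma^2)$, with control penalty $r>0$.

### A. Fixed Points and Stability Index

The Cole–Hopf transformation turns the stationary HJB equation with $\bar p=\mu$ into the ground state problem for

$$H_\mu=-\frac{\sigma^2}{2}\Delta+V+\beta|p-\mu|^2,\qquad V=\frac{|\nabla U|^2}{2\sigma^2}-\frac{\Delta U}{2}.$$

Let $E(\mu)$ be the lowest eigenvalue and $\psi>0$ the normalized eigenfunction. The density, relative value function and average cost are

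$$f_\infty=\psi^2,\qquad v_\infty=-\log\psi-U/\sigma^2,\qquad c=E(\mu).$$

Write $\langle h\rangle=\int hf_\infty\,dp$ and $g=p-\mu$. Let $\mathbb H=L^2(f_\infty dp)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The closed-loop generator is $-A$, where

$$A=\psi^{-1}(H_\mu-E(\mu))\psi=-\frac{\sigma^2}{2}\Delta+(\nabla U+\sigma^2\nabla v_\infty)\cdot\nabla .$$

The operator $A$ is self-adjoint and nonnegative on $\mathbb H$. It has compact resolvent, and its kernel consists of the constants. Let $\mathbb V$ be its form domain, which contains the polynomials, and let $\mathbb V^*$ be the dual space. Since $V$ grows like $|p|^6$, multiplication by $g$ is bounded from $\mathbb V$ to $\mathbb H$ and from $\mathbb H$ to $\mathbb V^*$.

The pair $(f_\infty,v_\infty)$ is a steady state when $\langle g\rangle=0$, or equivalently $\nabla E(\mu)=0$. We call it a *flock* if $\mu\ne0$. At a steady state, let $\xi=A^{-1}g$ with $\langle\xi\rangle=0$, and let $D=\langle g\otimes\xi\rangle$. This matrix is positive definite, and second order perturbation theory gives

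$$\nabla^2E(\mu)=2\beta(I-4\beta D). \tag{1}$$

For a flock, split vectors as $k=k_\parallel+k_\perp$, along and across $\mu$. If $\mu=0$, set $k_\parallel=k$ and $k_\perp=0$. Since $E$ is radial, its Hessian at a critical point vanishes in the transverse directions. Hence

$$Dk=D_\parallel k_\parallel+\frac{k_\perp}{4\beta} \tag{2}$$

for a scalar $D_\parallel>0$. The *stability index* is

$$\omega=1-4\beta D_\parallel .$$

For $d=1$ this is the number $\omega=h(0)$ of Ref. 11. We distinguish two cases and attach exponents $\gamma,\nu$ to each.

* **Isolated case:** $\mu=0$ or $d=1$. There are no transverse directions. Set $\gamma=0$ and $\nu=d/2$.
* **Goldstone case:** $\mu\neq0$ and $d\ge2$. Set $\gamma=1/2$ and $\nu=d-1/2$.

**Lemma II.1.** *For all $d,\alpha,\sigma$, a flock with $\omega>0$ exists when $r$ is small enough.*

*Proof.* With $s=|p|^2$,

$$V=\frac{\alpha^2}{2\sigma^2}s(s-1)^2-\frac\alpha2\big((d+2)s-d\big).$$

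This cubic has negative slope at $s=1$, so it has a nondegenerate local minimum at some $s_*>1$.

If a potential is $\sigma^2a^2|p|^2/2$ plus a convex function, its ground state is $e^{-a|p|^2/2}$ times a log-concave function [19]. Since $\nabla^2V$ is bounded below, this applies to $H_\mu$ with $a$ of order $\sqrt\beta$. Thus, as $\beta\to\infty$, the spectral gap of $A$ tends to infinity and all centered moments of $f_\infty$ tend to zero. A Gaussian trial function gives $\beta\langle|g|^2\rangle\le E(\mu)-\min V=O(\sqrt\beta)$, locally uniformly in $\mu$. So $f_\infty$ concentrates at $\mu$.

Translate $p$ by $\mu$ before differentiating the eigenvalue. With $b=\nabla V-\langle\nabla V\rangle$, this gives

$$\nabla E=\langle\nabla V\rangle,\qquad \nabla^2E=\langle\nabla^2V\rangle-2\langle b\otimes A^{-1}b\rangle .$$

Hence $\nabla E\to\nabla V$ in $C^1_{\rm loc}$. For large $\beta$, $E$ therefore has a critical point with $|\mu|^2$ near $s_*$ and positive radial second derivative. Now use (1). ∎

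**Lemma II.2.** *There is a constant $C$ such that $\|e^{-A}h\|_{L^\infty}\le C\|h\|$, and $e^{-tA}(1+|p|)\le Ct^{-1/2}$ for $0<t\le1$.*

*Proof.* The first bound is intrinsic ultracontractivity. It holds for continuous potentials that are comparable to $|p|^a$ at infinity with $a>2$ [20, Sec. 6].

For the second, let $\Theta=\nabla v_\infty$. Differentiating the stationary HJB equation gives $-A\Theta=\nabla^2U\,\Theta-2\beta g$. Where $\Theta\ne0$, it follows that

$$-A|\Theta|\ge\alpha(|p|^2-1)|\Theta|-2\beta|g| .$$

For large $C_1$, the set $\{|\Theta|>C_1\}$ lies in $\{|p|>2\}$ and the right side is nonnegative there. The function $h=(|\Theta|-C_1)_+$ belongs to $\mathbb H$, because $\psi\Theta=-\nabla\psi-\psi\nabla U/\sigma^2\in L^2$. Testing with $h\varphi^2$, for a cutoff $\varphi$, gives $\langle\varphi^2|\nabla h|^2\rangle\le4\langle h^2|\nabla\varphi|^2\rangle$. Removing the cutoff shows that $h$ is constant, hence zero.

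So $\Theta$ is bounded, and $-A|p|^2\le C-\alpha|p|^4$. By Itô's formula and Jensen's inequality, $z=e^{-tA}|p|^2$ satisfies $\dot z\le C-\alpha z^2$. Therefore $z\le C/t$ on $(0,1]$. ∎

## III. INHOMOGENEOUS MFG FORMULATION

Each agent now has a position $q\in\mathbb R^d$, with $dq=p\,dt$. As in the uncontrolled model [1,2] from which Ref. 11 starts, $\bar p$ is a normalized local average:

$$\bar p(t,q)=\frac{K*\int pf\,dp}{K*\int f\,dp}.$$

Here $K$ is any radial probability density with finite second moment. Put $K_2=\frac12\int q_1^2K\,dq$ and $\kappa=\min(1,|k|)$. The Fourier transform of $K$ satisfies

$$1-\hat K(k)\asymp\kappa^2,\qquad 1-\hat K(k)=K_2|k|^2+o(|k|^2)\quad(k\to0).$$

The optimal control is $u=-\sigma^2\nabla_pv$, and the FP–HJB system is

$$\begin{aligned}
\partial_tf+p\cdot\nabla_qf&=\nabla_p\cdot\big[(\nabla U+\sigma^2\nabla_pv)f\big]+\frac{\sigma^2}{2}\Delta_pf,\\
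\partial_tv+p\cdot\nabla_qv&=c-\beta|p-\bar p|^2+\nabla U\cdot\nabla_pv+\frac{\sigma^2}{2}|\nabla_pv|^2-\frac{\sigma^2}{2}\Delta_pv .
\end{aligned}\tag{3}$$

Every steady state of Sec. II solves (3), with unit spatial density. The density excess in the moving frame $y=q-\mu t$ is

$$n(t,y)=\int f(t,y+\mu t,p)\,dp-1 .$$

In the Goldstone case, take the first axis along $\mu$ and set

$$\Gamma=4\beta K_2+16\beta^2\big\langle g_1\xi_2,\,A^{-1}(g_1\xi_2)\big\rangle>0 .$$

This is well defined because $\langle g_1\xi_2\rangle=0$. For $\omega>0$, define

$$\Lambda(k)=\Big(\frac{D_\parallel}{\Gamma}|k_\perp|^2+\frac{D_\parallel^2}{\omega}|k_\parallel|^4\Big)^{1/2},\qquad \mathcal G(y)=\int e^{ik\cdot y-\Lambda(k)}\frac{dk}{(2\pi)^d}.$$

The term containing $k_\perp$ is absent in the isolated case.

**Theorem III.1.** *Let $d\ge1$, and let $(f_\infty,v_\infty)$ be a steady state with $\omega>0$. There are $\varepsilon_0,C>0$ such that the following holds whenever*

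$$f_0=f_\infty(1+h_0)\ge0,\qquad \varepsilon:=\|h_0\|_{W^{d+2,1}(\mathbb R^d_q;\,\mathbb H)}\le\varepsilon_0 .$$

*(i) The system (3), with $c=E(\mu)$, has a solution for all $t\ge0$ with $f(0)=f_0$, $f\ge0$ and*

$$\sup_q\Big(\|f/f_\infty-1\|+\|v-v_\infty\|_{L^\infty_p}\Big)\le C\varepsilon(1+t)^{-\nu+\gamma/2}.$$

*It is the only solution in a ball of fixed radius for the norm (21) below.*

*(ii) This solution satisfies $\sup_y|n(t,y)|\le C\varepsilon(1+t)^{-\nu}$. With $m=\int n(0,y)\,dy$,*

$$\lim_{t\to\infty}\ \sup_y\big|\,t^\nu n(t,\sqrt t\,y_\parallel+t\,y_\perp)-m\,\mathcal G(y)\big|=0 .$$

Since $\mathcal G(0)>0$, the rate $t^{-\nu}$ is exact when $m\ne0$. In the isolated case, $\mathcal G$ is a heat kernel with diffusivity $D_\parallel/\sqrt\omega$. In the Goldstone case, the limiting self-similar density solves

$$\partial_t^2n+\frac{D_\parallel}{\Gamma}\Delta_\perp n=\frac{D_\parallel^2}{\omega}\partial_\parallel^4n .$$

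The transverse term has the opposite sign to that in a wave equation.

### A. Stability Analysis

Work in the moving frame, and set

$$v=v_\infty-\log(1+\phi),\qquad f=f_\infty(1+\eta)(1+\phi),$$
$$w=\bar p-\mu,\qquad P=\beta(2g\cdot w-|w|^2).$$

With $T=\partial_t+g\cdot\nabla_y$, the system (3) becomes

$$T\eta+A\eta=P(1+\eta),\qquad -T\phi+A\phi=P(1+\phi). \tag{4}$$

Introduce $X=\eta+\phi$, $Y=\eta-\phi$, $Z=(X,Y)$, and the moments

$$\rho=\langle X\rangle,\qquad\chi=\langle Y\rangle,\qquad j=\langle gX\rangle,\qquad Q=\langle g\eta\phi\rangle .$$

Then $n=\rho+\langle\eta\phi\rangle$ and $w=K*(j+Q)/(1+K*n)$. Adding and subtracting the equations (4) gives

$$TX+AY=F,\qquad TY+AX-4\beta g\cdot K*j=G,\qquad X(0)=h, \tag{5}$$

where

$$\begin{aligned}
F&=PY,\qquad\qquad h=h_0-\eta(0)\phi(0),\\
G&=4\beta g\cdot(K*Q-w\,K*n)-2\beta|w|^2+PX .
\end{aligned}\tag{6}$$

In the next two subsections we regard $F,G,h$ as given. We take the Fourier transform in $y$, fix $k\ne0$, and omit hats on the unknowns and data. Then (5) reads

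$$(\partial_t+ik\cdot g)X+AY=F,\qquad(\partial_t+ik\cdot g)Y+B_kX=G, \tag{7}$$

with $B_kX=AX-4\beta\hat K(k)\,g\cdot\langle gX\rangle$.

#### 1. Eigenspectrum of the linearized system

Write $X=\rho+(D^{-1}j)\cdot\xi+X'$, so that $\langle X'\rangle=0$ and $\langle gX'\rangle=0$. By (2),

$$\langle B_kX,X\rangle=\langle AX',X'\rangle+\frac{\omega}{D_\parallel}|j_\parallel|^2+4\beta(1-\hat K)|j|^2 . \tag{8}$$

For $\omega\ge0$, define $\mathcal D\ge0$ by $\mathcal D^2=\langle AY,Y\rangle+\langle B_kX,X\rangle$. Since $ik\cdot g$ is skew, (7) gives

$$-\frac{d}{dt}\operatorname{Re}\langle X,Y\rangle=\mathcal D^2-\operatorname{Re}\big(\langle F,Y\rangle+\langle G,X\rangle\big). \tag{9}$$

**Lemma III.2.** *Let $F=G=0$. If $\omega\ge0$, then for no $k\ne0$ does (7) have a nonzero solution $e^{i\Omega t}Z_0$ with $\Omega$ real. If $\omega<0$, it has one for every sufficiently small $k$.*

*Proof.* Let $\omega\ge0$. For such a solution, (9) gives $\mathcal D=0$. By (8), $X$ and $Y$ are independent of $p$. Then $(\Omega+k\cdot g)Z_0=0$, so $Z_0=0$.

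Let $\omega<0$. For $\Omega>0$, the operator $A+i\Omega+ik\cdot g$ has compact resolvent and trivial kernel. Call its inverse $\mathcal R$. The amplitudes $\eta=2\beta\hat K\mathcal R(g\cdot j)$ and $\phi=2\beta\hat K\mathcal R^*(g\cdot j)$ give a solution if $j=\hat Mj$, where $\hat M$ is the Hermitian matrix

$$\hat M(k,\Omega)=2\beta\hat K(k)\,\langle g\otimes(\mathcal R+\mathcal R^*)g\rangle .$$

As $\Omega\to0$, $\hat M(0,\Omega)\to4\beta D$, whose largest eigenvalue is $1-\omega>1$. So for some $\Omega_0>0$ and all small $k$, the largest eigenvalue of $\hat M(k,\Omega_0)$ exceeds one. The numerical range of $A+ik\cdot g$ lies inside a parabola about the positive real axis, so $\mathcal R\to0$ as $\Omega\to\infty$. Hence the largest eigenvalue equals one for some $\Omega>\Omega_0$. ∎

#### 2. Estimates uniform in the wave number

From now on $\omega>0$. The map

$$\Pi X=\rho+4\beta\,j_\perp\cdot\xi$$

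is a projection onto $\ker B_0$. By (8) and the spectral gap of $A$,

$$\mathcal D\asymp\|Y-\chi\|_{\mathbb V}+\|X-\Pi X\|_{\mathbb V}+\kappa|j| . \tag{10}$$

In particular, $\|X-\rho\|_{\mathbb V}\lesssim\min(\kappa^{-2\gamma}\mathcal D,\ \mathcal D+\|X\|)$. The Cauchy–Schwarz inequality for nonnegative forms gives $\|AY\|_{\mathbb V^*}+\|B_kX\|_{\mathbb V^*}\lesssim\mathcal D$.

Testing (7) against $1$ and $\xi_\perp$ yields

$$\begin{gathered}
\dot\rho+ik\cdot j=\langle F\rangle,\qquad \dot\chi+ik\cdot\langle gY\rangle=\langle G\rangle,\\
\frac{d}{dt}\langle\xi_\perp Y\rangle+\frac{ik_\perp}{4\beta}\chi+i\langle\xi_\perp(k\cdot g)(Y-\chi)\rangle+(1-\hat K)j_\perp=\langle\xi_\perp G\rangle .
\end{gathered}\tag{11}$$

We measure the sources by

$$R=\|F\|_{\mathbb V^*}+\|G\|_{\mathbb V^*},\qquad R_0=|\langle F\rangle|+|\langle G\rangle|+|\langle\xi_\perp G\rangle| .$$

Set $N=d+2$, $\lambda=\min(1,|k_\perp|+|k|^2)$ and $t_k=\lambda/\kappa^2$. Thus $\kappa^2\le\lambda\le2\kappa$, and $t_k=1$ in the isolated case. For $0<\delta\le1/8$, define the weight

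$$W(t)=\Big(1+\frac{\delta\lambda t}{N}\Big)^N\big(1+\min(t,t_k)\big)^\delta .$$

It satisfies

$$0\le\frac{\dot W}{W}\le\delta\Big(\lambda+\frac{\mathbf 1_{t<t_k}}{1+t}\Big). \tag{12}$$

Below, $\|\cdot\|_s$ denotes the norm of $L^s(0,\infty)$ in time.

**Lemma III.3.** *There are $\delta\in(0,1/8]$ and $C$, independent of $k\neq0$, such that the following holds. If*

$$\mathcal N:=\|h\|+\|WR\|_2+\|(1+t)^\gamma WR_0\|_1<\infty,$$

*then (7) has a unique solution $Z\in L^2(0,\infty;\mathbb V^2)$ with $X(0)=h$, and*

$$\|W\mathcal D\|_2+\kappa\big\|W\|Z\|_{\mathbb V}\big\|_2+\kappa^\gamma\sup_tW\|Z\|\le C\mathcal N .$$

*Proof.* In Steps 1–4 we assume that $WZ\in L^2(0,\infty;\mathbb V^2)$. By (7), $WZ$ is then continuous in $\mathbb H^2$ and tends to zero. Put $M=\|W\mathcal D\|_2+\mathcal N$. In these steps, implicit constants do not depend on $k$ or $\delta$.

We use the average over future times

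$$\mathcal Ex(t)=|k|\int_t^\infty e^{-|k|(s-t)}x(s)\,ds .$$

Since $W$ is nondecreasing, $\|W\mathcal Ex\|_2\le\|Wx\|_2$. Also $\mathcal E\dot x=|k|(\mathcal Ex-x)$. Applying this identity to two functions $x$ and $z$ gives, for any $b>0$,

$$b|x|\le|k|(1+\mathcal E)|z|+\mathcal E\Big(|\dot z+ibx|+\frac{b}{|k|}|\dot x|\Big). \tag{13}$$

*Step 1: the conserved moments.* Let $g_k=g\cdot k/|k|$. Take $x=\rho$, $z=\langle g_kX\rangle$ and $b=|k|\langle g_k^2\rangle\asymp|k|$. By (7),

$$|k||z|+|\dot x|+|\dot z+ibx|\lesssim|k|\,\|X-\rho\|+\mathcal D+R .$$

The same holds with $(Y,\chi)$ in place of $(X,\rho)$. Multiply (13) by $\kappa/|k|$ and use (10). This gives

$$\kappa\|Z\|_{\mathbb V}\lesssim(1+\mathcal E)(\mathcal D+R),\qquad\text{hence}\qquad\kappa\big\|W\|Z\|_{\mathbb V}\big\|_2\lesssim M . \tag{14}$$

*Step 2: pointwise bounds.* Transport is skew, and $A1=B_k1=0$. Therefore

$$\Big|\frac{d}{dt}\|Y\|^2\Big|\lesssim(\mathcal D+R)\mathcal D+R_0\|Y\|,$$
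$$\Big|\frac{d}{dt}\|X\|^2\Big|\lesssim(\mathcal D+R)\|X-\rho\|_{\mathbb V}+R_0\|X\| .$$

Integrating from $t$ to $\infty$, and using that $W$ is nondecreasing, we get

$$\sup_tW\|Y\|+\kappa^\gamma\sup_tW\|X\|\lesssim M . \tag{15}$$

We also need a bound on $X$ that is uniform in $k$. The second differential inequality gives $\frac{d}{dt}\|X\|^2\lesssim(\mathcal D+R)(\mathcal D+\|X\|)$. Let $a=W\|X\|/(1+t)$. By (12) and $\lambda\le2\kappa$,

$$\frac{d}{dt}\big[(1+t)a^2\big]+(1-2\delta)a^2\lesssim\kappa W\|X\|\,a+W(\mathcal D+R)(W\mathcal D+a).$$

Integrate from $0$, where $a=\|h\|$, and use (14) and Young's inequality. The result is

$$\sup_t\frac{W\|X\|}{\sqrt{1+t}}+\Big\|\frac{W\|X\|}{1+t}\Big\|_2\lesssim M . \tag{16}$$

*Step 3: the transverse gain.* We claim that

$$\frac\lambda\kappa\|W\chi\|_2\lesssim M,\qquad W(t)|\chi(t)|\lesssim\frac{M}{\sqrt{t_k}}+\int_t^\infty WR_0\,ds . \tag{17}$$

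If $t_k=1$, this follows from (14) and (15). Otherwise $|k|<1$, $k_\perp\ne0$ and $\gamma=1/2$. In (13) take

$$x=\chi,\qquad z=\frac{k_\perp}{|k_\perp|}\cdot\langle\xi_\perp Y\rangle,\qquad b=\frac{|k_\perp|}{4\beta}.$$

By (10) and (11), $|z|\lesssim\mathcal D$ and $|\dot x|+|\dot z+ibx|\lesssim|k|\mathcal D+R_0$. Hence

$$\frac{|k_\perp|}{|k|}|\chi|\lesssim(1+\mathcal E)\mathcal D+\int_t^\infty R_0\,ds .$$

Minkowski's inequality gives $\|W\int_t^\infty R_0\,ds\|_2\le\|\sqrt t\,WR_0\|_1$. Together with (14), this proves the first claim.

For the second, let $\Sigma(t)=\sup_{s\ge t}W(s)|\chi(s)|$. Integrating $\frac{d}{dt}|\chi|^2$ from infinity gives

$$\Sigma^2\lesssim|k|\,\|W\chi\|_2\|W\mathcal D\|_2+\Sigma\int_t^\infty WR_0\,ds\lesssim\frac{M^2}{t_k}+\Sigma\int_t^\infty WR_0\,ds,$$

which proves it.

*Step 4: closing the estimate.* Multiply (9) by $W^2$ and integrate:

$$\|W\mathcal D\|_2^2\le\|h\|\,\|Y(0)\|+\int W^2\big(|\langle F,Y\rangle|+|\langle G,X\rangle|\big)dt+2\int W\dot W|\langle X,Y\rangle|\,dt .$$

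We have $|\langle F,Y\rangle|+|\langle G,X\rangle|\lesssim R\mathcal D+R_0\|Z\|$. By (15) and (16), $W\|Z\|\lesssim(1+t)^\gamma M$. So the first two terms are $\lesssim\mathcal NM$.

For the last term, use (12) and $|\langle X,Y\rangle|\lesssim\|X\|\mathcal D+|\rho||\chi|$. By (14), (16) and (17),

$$\int W^2\Big[\Big(\lambda+\frac1{1+t}\Big)\|X\|\mathcal D+\lambda|\rho||\chi|\Big]dt\lesssim M^2 .$$

The remaining piece satisfies

$$\int_0^{t_k}\frac{W^2|\rho||\chi|}{1+t}\,dt\lesssim M\int_0^{t_k}\frac{1}{\sqrt t}\Big(\frac{M}{\sqrt{t_k}}+\int_t^\infty WR_0\,ds\Big)dt\lesssim M^2,$$

because $\min(s,t_k)^{1/2}\le(1+s)^\gamma$. Thus $\|W\mathcal D\|_2^2\le C\mathcal NM+C\delta M^2$. For small $\delta$ we obtain $M\lesssim\mathcal N$, and (14) and (15) complete the estimate.

*Step 5: existence and uniqueness.* Here constants may depend on $k$. For $s\in[0,1]$, replace $A$ by $A+s$ and $\hat K$ by $(1-s)\hat K$ in (7), including inside $B_k$. Let $\mathcal L_s$ be the resulting map $Z\mapsto(F,G,X(0))$. It acts from $L^2(\mathbb V^2)\cap H^1((\mathbb V^*)^2)$ to $L^2((\mathbb V^*)^2)\times\mathbb H$.

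Each $\mathcal L_s$ is bounded below. Indeed, (9) bounds $\|\mathcal D\|_2^2$ by $C\|\mathcal L_sZ\|$ times the domain norm of $Z$. That norm is at most $C_s(\|\mathcal D\|_2+\|\mathcal L_sZ\|)$, by coercivity if $s>0$ and by the pointwise bound in (14) if $s=0$.

The map $\mathcal L_1$ is invertible: solve a coercive backward equation for $\phi$, then a coercive forward equation for $\eta$. By the method of continuity, $\mathcal L_0$ is invertible. Its inverse depends continuously on $k$.

Finally, conjugation by $(1+\delta't)^N$ changes $\mathcal L_0$ by $O(\delta')$ in norm, so it preserves invertibility for small $\delta'$. For fixed $k$ this weight is comparable to $W$. Hence $WZ\in L^2(\mathbb V^2)$, as assumed above. ∎

#### 3. Contraction analysis of the nonlinear system

Fix $\delta$ as in Lemma III.3, and let $\Xi(k,t)=(1+|k|)^N(1+\lambda(k)t)^N$. For a function $a(t,y)$ with values in a Banach space, define

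$$\begin{aligned}
|a|_0&=\sup_k\big(\kappa^\gamma\|\Xi\hat a\|_\infty+\kappa\|\Xi\hat a\|_2\big),\\
|a|_1&=\sup_k\|\Xi\hat a\|_2,\qquad\quad |a|_2=\sup_k\|(1+t)^\gamma\,\Xi\hat a\|_1 .
\end{aligned}$$

Put $|a|_i^+=|(1+t)^{1/8}a|_i$. Convolution with $K$ is bounded in each norm, and $|K*a-a|_1\lesssim|a|_0$.

**Lemma III.4.** *Let $ab$ denote any bounded bilinear product. In both cases,*

$$|ab|_0^+\lesssim|a|_0|b|_0,\qquad|ab|_1^+\lesssim|a|_0|b|_1,\qquad|ab|_2^+\lesssim|a|_1|b|_1, \tag{18}$$

*and $(1+|k|)^N\|\widehat{ab}(0,k)\|\lesssim|a|_0|b|_0$. In the Goldstone case, also*

$$|ab|_1^+\lesssim|a|_0|b|_0,\qquad|ab|_2^+\lesssim|a|_0|b|_1,\qquad|K*(ab)-ab|_2^+\lesssim|a|_0|b|_0 . \tag{19}$$

*Proof.* Let $k=l+l'$. We have

$$\kappa(k)+|1-\hat K(k)|\lesssim\kappa(l)+\kappa(l'),\qquad\lambda(k)\le2\lambda(l)+2\lambda(l').$$

For $0\le\theta\le1$ we also have $(1+t)^\theta\le\lambda^{-\theta}(1+\lambda t)^N$. Therefore

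$$(1+t)^\theta(1+\lambda(k)t)^N\lesssim\big(\lambda(l)^{-\theta}+\lambda(l')^{-\theta}\big)(1+\lambda(l)t)^N(1+\lambda(l')t)^N .$$

After Minkowski's inequality in $l$ and Hölder's inequality in $t$, each assertion reduces to a bound

$$\int\frac{\kappa(l)^{-s_1}\kappa(l')^{-s_2}\big(\lambda(l)^{-\theta}+\lambda(l')^{-\theta}\big)}{(1+|l|)^N(1+|l'|)^N}\,dl\lesssim(1+|k|)^{-N}. \tag{20}$$

A factor measured in $|\cdot|_0$ costs $\kappa^{-\gamma}$ when placed in $L^\infty_t$, and $\kappa^{-1}$ when placed in $L^2_t$. A factor $\kappa(k)$ or $1-\hat K(k)$ cancels one cost $\kappa^{-1}$. In the isolated case we therefore need only $s_1=s_2=0$ and $\theta\le1/8$. In the Goldstone case, the pair $(s_1+s_2,\theta)$ is at most $(3/2,1/8)$ or at most $(1,5/8)$.

The reciprocal of the denominator in (20) is $\lesssim(1+|k|)^{-N}\big[(1+|l|)^{-N}+(1+|l'|)^{-N}\big]$. The bracket is a bounded density of fixed finite mass. Near the origin, $\kappa^{-1}\in L^s$ for $s<d$. Likewise $\lambda^{-1}\in L^s$ for $s<\nu$, since $|\{\lambda<x\}|\lesssim x^\nu$ for $x<1$. By Hölder's inequality, (20) holds if

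$$\frac{s_1+s_2}{d}+\frac\theta\nu<1 .$$

The left side is at most $1/4$ in the isolated case. In the Goldstone case $d\ge2$ and $\nu\ge3/2$, so it is at most $11/12$. ∎

*Proof of Theorem III.1(i).* Consider real pairs $Z$ whose Fourier modes are continuous in time with values in $\mathbb H^2$. They form a Banach space under the norm

$$\|Z\|_{\mathcal Z}=|Z|_0+|X-\Pi X|_1+|Y-\chi|_1+|\phi|_{0,\infty}. \tag{21}$$

The first three terms use values in $\mathbb H$. The last is $|\phi|_0$ with values in $L^\infty_p$.

Let $\|Z\|_{\mathcal Z}\le\varrho$, with $\varrho$ small, and define $F,G,h$ by (6). We first prove that

$$|F|_1^++|G|_1^++|\langle F\rangle|_2^++|\langle G\rangle|_2^++|\langle\xi_\perp G\rangle|_2^+\lesssim\varrho^2, \tag{22}$$

where $F$ and $G$ take values in $\mathbb V^*$.

By (18), $|Q|_0^++|\langle\eta\phi\rangle|_0^+\lesssim\varrho^2$. Expanding $(1+K*n)^{-1}$ in a geometric series gives $|w|_0\lesssim\varrho$. Set $\eta^\circ=(\Pi X+\chi)/2$, $\phi^\circ=(\Pi X-\chi)/2$ and $Q^\circ=\langle g\eta^\circ\phi^\circ\rangle$. Then

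$$Q-Q^\circ=\langle g(\eta-\eta^\circ)\phi\rangle+\langle g\eta^\circ(\phi-\phi^\circ)\rangle . \tag{23}$$

Each term on the right is a bounded product of one factor controlled in $|\cdot|_0$ and one controlled in $|\cdot|_1$. For the second term, this uses that $\eta^\circ$ lies in a fixed finite-dimensional subspace of $\mathbb V$.

*Isolated case.* Here $\eta^\circ$ and $\phi^\circ$ are independent of $p$, so $Q^\circ=0$. By (18), $|Q|_1^+\lesssim\varrho^2$. Since $|j|_1\lesssim\varrho$, also $|w|_1\lesssim\varrho$. The bounds on $|F|_1^+$ and $|G|_1^+$ follow from (6) and (18). The other bounds follow from (18) and

$$\langle F\rangle=2\beta w\cdot\langle g(Y-\chi)\rangle-\beta|w|^2\chi,\qquad\langle G\rangle=2\beta w\cdot j-\beta|w|^2(2+\rho).$$

*Goldstone case.* The first estimate in (19) gives $|Q|_1^++|F|_1^++|G|_1^+\lesssim\varrho^2$. It also gives $|w-j_\perp|_1+|K*n-\rho|_1\lesssim\varrho$, since

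$$w-j_\perp=j_\parallel+(K*j-j)+K*Q-w\,K*n .$$

Write $\equiv$ for equality up to terms of size $O(\varrho^2)$ in $|\cdot|_2^+$. By (19), these include cubic terms, the term $K*Q-Q$, and every product with a factor controlled in $|\cdot|_1$. Using (23), we obtain

$$F\equiv2\beta(g\cdot j_\perp)\chi,\qquad G\equiv4\beta g\cdot(Q^\circ-\rho j_\perp)-2\beta|j_\perp|^2+2\beta(g\cdot j_\perp)\Pi X .$$

The expression for $F$ has mean zero. For $G$, let $\zeta=4\beta j_\perp\cdot\xi$. Then $\Pi X=\rho+\zeta$, $\langle g\zeta\rangle=j_\perp$ and $Q^\circ=\frac12\rho j_\perp+\frac14\langle g\zeta^2\rangle$. The terms containing $\rho$ cancel, and

$$G\equiv\beta g\cdot\langle g\zeta^2\rangle+2\beta\big[(g\cdot j_\perp)\zeta-|j_\perp|^2\big].$$

This expression has mean zero. The reflection $p_\perp\mapsto-p_\perp$ preserves $f_\infty$ and changes the signs of $\zeta$ and $\xi_\perp$. Hence $\langle g\zeta^2\rangle$ is parallel to $\mu$, and the expression is even under the reflection. It is therefore orthogonal to $\xi_\perp$. This proves (22).

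*The fixed point.* Let $\tilde Z$ solve (5) with these data. We have

$$(1+\lambda t)^N\lesssim W\le(1+\lambda t)^N(1+t)^{1/8}.$$

By (22) and Lemma III.4, $\mathcal N\lesssim(1+|k|)^{-N}(\varepsilon+\varrho^2)$. Lemma III.3 and (10) then bound the first three terms of $\|\tilde Z\|_{\mathcal Z}$ by $C(\varepsilon+\varrho^2)$.

For the fourth term, each Fourier mode of $\tilde\phi$ solves

$$(-\partial_t+A-ik\cdot g)\tilde\phi=2\beta\hat Kg\cdot\tilde j+\tfrac12(G-F).$$

In physical variables, $\frac12(G-F)=2\beta g\cdot(w-K*j)-\beta|w|^2+P\phi$. So $S=(G-F)/(1+|p|)$ satisfies $|S|_{0,\infty}\lesssim\varrho^2$. The Feynman–Kac formula gives $|e^{-s(A-ik\cdot g)}a|\le e^{-sA}|a|$. Duhamel's formula and Lemma II.2 now yield, mode by mode,

$$\|\tilde\phi(t)\|_{L^\infty_p}\lesssim\|\tilde\phi(t+1)\|+\int_0^1\big(|\tilde j|+\|S\|_{L^\infty_p}\big)(t+s)\,\frac{ds}{\sqrt s}.$$

Since $\Xi$ increases with $t$, we conclude that $\|\tilde Z\|_{\mathcal Z}\le C(\varepsilon+\varrho^2)$.

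All the nonlinear terms are convergent series of bounded multilinear expressions of degree at least two. The same estimates therefore show that $Z\mapsto\tilde Z$ has Lipschitz constant at most $C\varrho$. Choose $\varrho$ small, and then $\varepsilon_0$ small. The map has a unique fixed point in the ball of radius $\varrho$, and $\|Z\|_{\mathcal Z}\lesssim\varepsilon$.

*Return to $(f,v)$.* Rescaling $k_\parallel$ by $t^{-1/2}$ and $k_\perp$ by $t^{-1}$ in the region $|k|\le1$ gives

$$\sup_y\big(\|\eta\|+\|\phi\|_{L^\infty_p}\big)\lesssim\varepsilon\int\frac{dk}{\kappa^\gamma\,\Xi}\lesssim\varepsilon(1+t)^{-\nu+\gamma/2}.$$

In particular $|\phi|\le1/2$, and the stated decay follows.

Since $N>d+1$, the gradients $\nabla_y\eta$ and $\nabla_y\phi$ are bounded in $\mathbb H$ and $L^\infty_p$, respectively. For each $y$, (4) is thus a pair of parabolic equations in $(t,p)$, with locally square integrable and locally bounded sources, respectively. Interior regularity justifies the chain rule, so (3) holds almost everywhere.

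It remains to check positivity. The negative part $z$ of $1+\eta$ vanishes at $t=0$ and satisfies $z\le|\eta|$. By Lemma III.3, the bound $\|Z\|_{\mathbb V}\lesssim\mathcal D+\|Z\|$ and Plancherel's theorem, $z$ is locally square integrable in time with values in $L^2_y(\mathbb V)$. Test the first equation in (4) with $z$, and use $|\langle Pz^2\rangle|\lesssim\|z\|_{\mathbb V}\|z\|$. Gronwall's inequality gives $z=0$, so $f\ge0$. ∎

### B. Asymptotic Results

*Proof of Theorem III.1(ii).* Conservation of mass reads $\partial_tn+\nabla_y\cdot(j+Q)=0$. For $|k|\le1$, (10) gives $|k\cdot\hat j|\lesssim(\lambda/|k|)\mathcal D$. In both cases we have shown that $|Q|_1^++|\langle\eta\phi\rangle|_0^+\lesssim\varepsilon^2$. With Lemma III.3, this yields

$$|k|\,\|W\hat n\|_2+\frac{|k|}{\lambda}\|W\partial_t\hat n\|_2\lesssim\varepsilon\qquad(|k|\le1). \tag{24}$$

For $\ell>0$, put $k^\ell=\ell k_\parallel+\ell^2k_\perp$. With $\ell=t^{-1/2}$,

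$$t^\nu n(t,\sqrt t\,y_\parallel+ty_\perp)=\int e^{ik\cdot y}\,\hat n(t,k^\ell)\,\frac{dk}{(2\pi)^d}. \tag{25}$$

The region $|k^\ell|>1$ contributes $O(\varepsilon t^{\nu-N})$. On the rest we apply dominated convergence.

*Step 1: an integrable majorant.* Let $t\ge1$. In the isolated case, $|n|_0\lesssim\varepsilon$ gives the majorant $C\varepsilon(1+|k|^2)^{-N}$.

In the Goldstone case, put $x=|k^\ell|\sqrt t$, and evaluate $\lambda$ and $W$ at $k^\ell$. By (24),

$$|\hat n(t,k^\ell)|\le t^{-1/2}\|\hat n\|_{L^2(t,2t)}+t^{1/2}\|\partial_t\hat n\|_{L^2(t,2t)}\lesssim\varepsilon\,\frac{1+\lambda t}{x\,W(t)}.$$

We have $x\ge|k_\parallel|$, $t\ge|k_\perp|^2/x^2$ and $t_{k^\ell}\ge|k_\perp|/x^2$. The second factor in $W$ is therefore at least $(\min(1,|k_\perp|)/x)^{2\delta}$. It follows that

$$|\hat n(t,k^\ell)|\lesssim\varepsilon\,\frac{|k_\parallel|^{2\delta-1}\,\min(1,|k_\perp|)^{-2\delta}}{(1+|k_\perp|+|k_\parallel|^2)^{N-1}},$$

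which is integrable. In both cases, (25) now gives $\sup_y|n|\lesssim\varepsilon t^{-\nu}$. For $t\le1$ the required bound follows from part (i).

*Step 2: the pointwise limit.* Fix $k$ with $k_\parallel\ne0$. Consider the Fourier mode $k^\ell$ as a function of $\tau=\ell^2t$, and let $\ell\to0$. Write

$$X=\Pi X+\ell X^1,\qquad Y=\chi+\ell Y^1 .$$

Since $|k^\ell|\asymp\ell$, Lemma III.3 shows that $\rho,\chi,j_\perp$ are bounded in $L^2(d\tau)$, and that $X^1,Y^1$ are bounded in $L^2(d\tau;\mathbb V)$. Pass to weak limits along a subsequence, keeping the same names.

By (24), $\hat n$ is bounded in $H^1(d\tau)$. We may assume that it converges locally uniformly on $[0,\infty)$. Its value at $\tau=0$ tends to $m$.

The factor $(1+t)^{1/8}$ in the norms $|\cdot|_i^+$ makes the nonlinear terms negligible. On each half-line $\tau\ge\tau_0>0$,

$$\|R\|_{L^2(d\tau)}=o(\ell),\qquad\|R_0\|_{L^1(d\tau)}=o(\ell^2),\qquad\|\widehat{\langle\eta\phi\rangle}\|_{L^2(d\tau)}=o(1).$$

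In particular, the limit of $\hat n$ is $\rho$, and $\rho(0)=m$.

Divide (7) by $\ell$ and pass to the limit in distributions on $\tau>0$. Since $B_{k^\ell}=B_0+O(\ell^2)$,

$$AY^1=-i(k_\parallel\cdot g)(\rho+4\beta j_\perp\cdot\xi),\qquad B_0X^1=-i(k_\parallel\cdot g)\chi .$$

Because $B_0\xi_\parallel=\omega g_\parallel$ and $\Pi X^1=0$, the second equation gives $X^1=-i(k_\parallel\cdot\xi)\chi/\omega$.

Next divide (11) by $\ell^2$, pass to the limit, and insert $X^1$ and $Y^1$. The time derivative in the last equation becomes $\ell\,\partial_\tau\langle\xi_\perp Y^1\rangle$, which tends to zero in distributions. Averages that are odd in some transverse coordinate vanish, and rotations about $\mu$ make all transverse directions equivalent. We obtain

$$\begin{gathered}
\partial_\tau\rho+ik_\perp\cdot j_\perp+\frac{D_\parallel}{\omega}|k_\parallel|^2\chi=0,\qquad \partial_\tau\chi+D_\parallel|k_\parallel|^2\rho=0,\\
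ik_\perp\chi+\Gamma|k_\parallel|^2j_\perp=0 .
\end{gathered}$$

In the isolated case the transverse terms and the last equation are absent. Eliminating $j_\perp$ and $\chi$ gives $\partial_\tau^2\rho=\Lambda(k)^2\rho$. Since $\rho\in L^2$ and $\rho(0)=m$, we have $\rho=me^{-\Lambda(k)\tau}$.

This limit does not depend on the subsequence. Taking $\tau=1$ shows that $\hat n(t,k^\ell)\to me^{-\Lambda(k)}$ for almost every $k$. By Step 1 the convergence holds in $L^1(dk)$, so (25) converges to $m\mathcal G(y)$ uniformly in $y$. ∎

## IV. CONCLUSIONS

For the flocking game with normalized local alignment, the homogeneous condition $\omega>0$ guarantees nonlinear stability under small localized perturbations, in every dimension. No further condition involving the wave number or the range of the kernel is needed. By Lemma II.1, flocks satisfying it exist whenever control is cheap enough.

The density profile offers a way to compare game models with empirical ones. For $d\ge2$, the density perturbation in the game spreads across the flock at a linear rate, as it would under sound propagation [3]. Its limiting Fourier modes, however, decay without oscillating. The coefficients $D_\parallel$, $\omega$ and $\Gamma$ depend only on $\beta$, the homogeneous closed-loop operator and the second moment of $K$. They can therefore be computed before any spatial problem is solved.

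Several questions remain. We have not treated the nonlinear problem for $\omega\le0$, perturbations that are large or not localized, or flocks of finite total mass. Uniqueness is local, and other equilibria with the same initial density are not excluded.
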